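# SPECTRAL DEPENDENCE BY CROSSED WHITENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Linearly Independent Feature Extraction* (LIFE) expresses the symmetrized information between Gaussian data and a discrete state as the trace of an expected matrix ratio. We give a short proof in which neither side is evaluated: both measure the mean square of one sample whitened with the state of another. A single argument covers the unconditional and conditional statements, with no determinants, eigenvalues, block inverses or Gaussian divergence formula. The conditional statement holds as written when the states of the input and of the processing rule are independent. When they are dependent it can fail, and the same argument gives the exact value of each side.

## 1 INTRODUCTION

This note concerns the information theory behind representation learning. Its subject is one identity, Theorem 2 of LIFE. The identity applies to Gaussian data whose parameters are selected by a discrete random variable, the *state*. It gives the eigenproblem of LIFE its information-theoretic meaning.

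Two things are gained: (i) a short, self-contained proof, and (ii) a precise account of what the conditional half asserts.

The original proof expands the information into entropies, regroups them as pairwise divergences, converts these to log-determinant divergences, and symmetrizes using the spectra of matrix pencils. The conditional case needs a further calculation.

**The contribution** is to replace these calculations by one second moment. There are three steps.

**First, every embedding is realized by a regression** on an isotropic input. The embedding is then a second moment, and division by it is whitening.

**Second, two samples exchange their states.** The symmetrized information is half the resulting increase in whitened mean square. The second moment after the exchange is the expected ratio.

**Third, the input is specialized.** A constant input gives the unconditional statement. A normalized covariate gives the conditional one.

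No result of LIFE is used, and no result from the literature is needed beyond the form of the Gaussian density.

## 2 SECOND MOMENTS FOR STATE-DEPENDENCE

Section 2.1 recalls the model and the measure of dependence. Section 2.2 attaches a regression to each embedding. Section 2.3 states the theorem. The proofs are in Appendix B.

Logarithms are natural, $(v,u)$ denotes a stacked column vector, and matrix square roots are symmetric. All Gaussian covariances are positive definite. State spaces may be countably infinite. In that case the averages of embeddings are assumed finite, as they must be for the theorem to make sense. Other expectations of positive semidefinite matrices are then read as quadratic forms with values in $[0,\infty]$.

### 2.1 Streams and Their States

**DGP-0** (The data-generating process of LIFE). The state is a pair $l=(s,t)$ of discrete random variables, and
$$x\mid l\sim\mathcal N(\mu_s,\Sigma_s),\qquad y\mid x,l\sim\mathcal N(A_tx+b_t,\Gamma_t).$$

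Write $D_J(P\|Q):=KL(P\|Q)+KL(Q\|P)$. The dependence of $v$ on the state given $u$ is
$$S(v;l\mid u):=\mathbb E\left[D_J\left(\mathbb P_{v,l\mid u}\,\middle\|\,\mathbb P_{v\mid u}\otimes\mathbb P_{l\mid u}\right)\right].\tag{1}$$
For constant $u$ this is the unconditional dependence $S(v;l)$.

LIFE specifies the joint law by a figure, which was missing from the copy consulted. Its text does not say whether $s$ and $t$ are independent, so we treat both readings.

### 2.2 Embeddings as Regressions

**Definition 1** (Embedding and ratio, from LIFE). For each state $j$, let $H_j$ be a positive definite $m\times m$ matrix and $G_j$ an $m\times n$ matrix. Set
$$\Phi_j=\Phi(H_j,G_j):=\begin{bmatrix}H_j+G_jG_j^\top&G_j\\G_j^\top&I_n\end{bmatrix},\qquad W_j:=\begin{bmatrix}H_j^{-1/2}&0\\0&I_n\end{bmatrix}\begin{bmatrix}I_m&-G_j\\0&I_n\end{bmatrix}.$$
The ratio of a matrix $X$ by $\Phi_j$ is $(X:\Phi_j):=W_jXW_j^\top$. The *expected ratio* is $\mathbb E[\mathbb E[\Phi_l]:\Phi_l]$.

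Each $\Phi_j$ is positive definite, since its quadratic form is $w_1^\top H_jw_1+\|G_j^\top w_1+w_2\|^2$. The following model gives these matrices a probabilistic meaning for all $m$ and $n$.

**DGP-R** (Isotropic regression). The input $u\in\mathbb R^n$ satisfies $\mathbb E[uu^\top]=I_n$, and
$$v\mid u,l\sim\mathcal N(G_lu,H_l),\qquad z:=(v,u).$$

The input need not be Gaussian, centered or independent of $l$. The matrix $W_j$ standardizes the residual as if the state were $j$:
$$W_jz=\left(H_j^{-1/2}(v-G_ju),\,u\right).\tag{2}$$
At the true state $W_lz=(\varepsilon,u)$, where $\varepsilon\sim\mathcal N(0,I_m)$ is independent of $(l,u)$. The next lemma describes what happens at a redrawn state.

**Lemma 1** (Crossed whitening). *Under DGP-R, let $(v',l')$ be a conditionally independent copy of $(v,l)$ given $u$. Put $R:=\mathbb E[W_{l'}zz^\top W_{l'}^\top]$. Then:*

*(i) $S(v;l\mid u)=\frac12\operatorname{Tr}[R-I]$.*

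*(ii) If $(H_l,G_l)$ is independent of $u$, then $R=\mathbb E[\mathbb E[\Phi_l]:\Phi_l]$.*

### 2.3 The Spectral Form of State-Dependence

**Definition 2** (Canonical embeddings, from LIFE). Under DGP-0, let
$$M:=\mathbb E[\Phi(\Sigma_s,\mu_s)]=\mathbb E[(x,1)(x,1)^\top].$$
The embedding of the *unconditional kind* has $H_l=\Sigma_s$ and $G_l=\mu_s$. That of the *conditional kind* has $H_l=\Gamma_t$ and $G_l=[A_t\;\;b_t]\,M^{1/2}$.

**Theorem 1** (Spectral dependence). *Under DGP-0, let*
$$T:=\tfrac12\operatorname{Tr}\big[\mathbb E[\mathbb E[\Phi_l]:\Phi_l]-I\big].$$

*(i) For the unconditional kind, $T=S(x;l)$.*

*(ii) For the conditional kind, $T=S(y;l\mid x)$ whenever $(A_t,b_t,\Gamma_t)$ is independent of $x$. This holds in particular when $s$ and $t$ are independent.*

*(iii) For the conditional kind and any law of $(s,t)$, $T=\bar S$, where*
$$\bar S:=\sum_{i,j}\mathbb P(l=i)\,\mathbb P(l=j)\int KL\left(\mathbb P_{y\mid x,l=i}\,\middle\|\,\mathbb P_{y\mid x,l=j}\right)d\mathbb P_x .$$

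With independent $s$ and $t$, parts (i) and (ii) are Theorem 2 of LIFE in full. If dependence is allowed, part (i) is unaffected, but the conditional claim under definition (1) is false (Proposition 1). Part (iii) then proves that claim for $\bar S$, the expression LIFE gives for the conditional dependence in its Corollary 11. Lemma 1(i) gives the true value of (1).

## 3 RELATED WORK

**Symmetrized information** is the sum of mutual information and lautum information (Palomar & Verdú, 2008). Aminian et al. (2015) write it as the difference between the expected log-likelihoods under the joint and product laws, and evaluate it for additive Gaussian noise. The cancellation of normalizing constants also underlies the generalization formula of Aminian et al. (2021). Eshima & Tabata (2007) relate the same quantity to average log odds ratios in generalized linear models. Lemma 1(i) is this known mechanism, reproved in the form needed here. The expression by pairwise divergences in Theorem 1(iii) appears, without conditioning, in Chen et al. (2024, Proposition 1).

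**Embeddings of Gaussian laws** into the positive definite cone go back to Calvo & Oller (1990), whose map is the case $n=1$. Hosseini & Sra (2015) work with the augmented sample $(x,1)$. Nielsen (2023) shows by a block computation that the embedding preserves Kullback–Leibler and Jeffreys divergences.

**The ratio and the conditional embedding** come from LIFE, as does the intuition that the ratio centers and whitens. What we add is DGP-R and Lemma 1(ii), which turn that intuition into a proof for both kinds at once, together with the analysis of dependent $s$ and $t$.

## 4 EVALUATION AS A PROOF OF SPECTRAL DEPENDENCE

We compare the proof with earlier routes, and then test its independence hypothesis.

### 4.1 Comparison with Earlier Routes

We know of no other written proof of the whole theorem. The shortest one we can assemble from Section 3 has four steps:

1. Cancel the marginal density and the normalizing constants.
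2. Evaluate the remaining expectation for each pair of Gaussians.
3. Compute the trace of a ratio by block algebra and match the two answers.
4. Integrate over $x$ and match again for the conditional kind.

Our proof keeps the first step. It replaces the other three by the identity $\mathbb E[zz^\top]=\mathbb E[\Phi_l]$ and the independence of $W_{l'}$ and $z$.

Table 1: What each route needs for parts (i) and (ii). Numbers refer to LIFE.

| Step | LIFE | Assembled route | This note |
|---|---|---|---|
| Removing the marginal density | Prop. 7, Cors. 5–8 | one cancellation | one cancellation |
| Log-determinants and pencils | Props. 11, 23–28 | none | none |
| Closed form for two Gaussians | Prop. 12 | needed | none |
| Block formula for the trace of a ratio | Lemma 2, Prop. 6 | needed | none |
| Conditional kind | Cors. 9–12, Props. 13–14 | second calculation | substitution |

### 4.2 Analytical Test of the Hypothesis

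Definition (1) compares two states drawn from the posterior given $x$, whereas $\bar S$ draws them from the prior. LIFE passes from the first weighting to the second between its Corollaries 9 and 11. The following instance of DGP-0 separates them.

**DGP-C** (Coupled substates). Fix $q_1,q_2\in(0,1)$ and let $s$ be uniform on $\{1,2\}$. Given $s$, let $t$ equal $1$ and $-1$ with probability $q_s/2$ each, and $0$ otherwise. Let
$$x\mid l\sim\mathcal N(0,s),\qquad y\mid x,l\sim\mathcal N(tx,1).$$

**Proposition 1** (Failure under coupling). *Under DGP-C, for the conditional kind,*
$$S(y;l\mid x)=\frac{q_1+2q_2}{2},\qquad T=\frac{3(q_1+q_2)}{4}.$$

The difference is $(q_2-q_1)/4$. It takes both signs, and it vanishes exactly when $s$ and $t$ are independent. So the hypothesis of Theorem 1(ii) cannot be dropped, even if the equality is weakened to an inequality.

## 5 CONCLUSION AND PERSPECTIVES

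The expected ratio is the second moment of a sample whitened with a redrawn state, and the spectral dependence theorem follows by taking its trace. When the input carries information about the processing rule, the state must be redrawn from the posterior. The resulting matrix $R$ still measures the conditional dependence exactly. We have not examined whether its eigenvectors give better features.

## REFERENCES

LIFE. *Linearly Independent Feature Extraction.* Manuscript; the copy consulted names no authors.

G. Aminian, H. Arjmandi, A. Gohari, M. Nasiri-Kenari and U. Mitra. Capacity of diffusion-based molecular communication networks over LTI-Poisson channels. *IEEE Trans. Molecular, Biological and Multi-Scale Communications* 1(2):188–201, 2015. See Section IV of arXiv:1410.3988.

G. Aminian, Y. Bu, L. Toni, M. Rodrigues and G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. *NeurIPS* 34:8106–8118, 2021.

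M. Calvo and J. M. Oller. A distance between multivariate normal distributions based in an embedding into the Siegel group. *J. Multivariate Analysis* 35(2):223–242, 1990.

H. Chen, G. Aminian and Y. Bu. An algorithm for computing the capacity of symmetrized KL information for discrete channels. arXiv:2407.13436, 2024.

N. Eshima and M. Tabata. Entropy correlation coefficient for measuring predictive power of generalized linear models. *Statistics & Probability Letters* 77, 2007.

R. Hosseini and S. Sra. Manifold optimization for Gaussian mixture models. arXiv:1506.07677, 2015.

F. Nielsen. Fisher-Rao distance and pullback SPD cone distances between multivariate normal distributions. arXiv:2307.10644, 2023.

D. P. Palomar and S. Verdú. Lautum information. *IEEE Trans. Information Theory* 54(3):964–975, 2008.

# Appendices

## A A TWO-STATE EXAMPLE

Let $x\sim\mathcal N(0,I_2)$ in state 1, which has probability $p$. In state 2, let $x$ have mean $(\mu,0)$, unit variances and correlation $\rho$.

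Whitening a state-2 sample with state 1 raises its mean square by $\mu^2$. Whitening a state-1 sample with state 2 raises it by $(2+\mu^2)/(1-\rho^2)-2$. Each mismatch has probability $p(1-p)$, so Lemma 1(i) gives
$$S(x;l)=\frac{p(1-p)}2\left(\mu^2+\frac{\mu^2+2\rho^2}{1-\rho^2}\right).$$
This agrees with the value obtained from explicit matrices in Appendix A of LIFE.

## B PROOFS

### B.1 LEMMA 1

**Lemma 1** (restated). *Under DGP-R, (i) $S(v;l\mid u)=\frac12\operatorname{Tr}[R-I]$, and (ii) $R$ is the expected ratio if $(H_l,G_l)$ is independent of $u$.*

*Proof.* (i) By (2) and the form of the Gaussian density, the log-likelihood ratio of the two measures in (1) is
$$\iota(z,j):=\log\frac{p(v\mid u,j)}{p(v\mid u)}=-\tfrac12\|W_jz\|^2+\alpha(j)+\beta(z)$$
for some functions $\alpha$ and $\beta$. Given $u$, the pair $(v,l)$ follows the joint law and $(v,l')$ follows the product law. Hence
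$$S(v;l\mid u)=\mathbb E[\iota(z,l)-\iota(z,l')].\tag{3}$$
Put $z':=(v',u)$ and add the same identity with the two copies exchanged. The terms $\alpha$ and $\beta$ cancel pointwise, so by symmetry of the copies
$$
\begin{aligned}
2S(v;l\mid u)&=\mathbb E\big[\iota(z,l)-\iota(z,l')+\iota(z',l')-\iota(z',l)\big]\\
&=\mathbb E\|W_{l'}z\|^2-\mathbb E\|W_lz\|^2\\
&=\operatorname{Tr}R-(m+n).
\end{aligned}
$$
The last step uses $W_lz=(\varepsilon,u)$. Adding the expectations is legitimate because each of the four signed terms is a Kullback–Leibler integrand, and so has an integrable negative part.

(ii) Here $(H_l,G_l)$, $u$ and $\varepsilon$ are independent, and $z=(G_lu+H_l^{1/2}\varepsilon,\,u)$. Thus $\mathbb E[zz^\top\mid H_l,G_l]=\Phi_l$, and so $\mathbb E[zz^\top]=\mathbb E[\Phi_l]$.

Given $z$, the state $l'$ has law $\mathbb P_{l\mid u}$, so by hypothesis $(H_{l'},G_{l'})$ has its unconditional law. Therefore $W_{l'}$ is independent of $z$ and distributed as $W_l$, and
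$$R=\mathbb E\big[W_l\,\mathbb E[zz^\top]\,W_l^\top\big]=\mathbb E[\mathbb E[\Phi_l]:\Phi_l].\qquad\square$$

### B.2 THEOREM 1

**Theorem 1** (restated). *(i) For the unconditional kind, $T=S(x;l)$. For the conditional kind, (ii) $T=S(y;l\mid x)$ if $(A_t,b_t,\Gamma_t)$ is independent of $x$, as it is when $s$ and $t$ are independent, and (iii) $T=\bar S$ always.*

*Proof.* (i) Apply Lemma 1 with $u=1$ and $v=x$.

(ii) Apply Lemma 1 with $u=M^{-1/2}(x,1)$ and $v=y$. Indeed $\mathbb E[uu^\top]=I$ and $G_lu=A_tx+b_t$, and conditioning on $u$ is the same as conditioning on $x$. If $s$ and $t$ are independent, then so are $x$ and $t$, because the law of $x$ given $l$ depends only on $s$.

(iii) Both $T$ and $\bar S$ are determined by the two marginal laws $\mathbb P_x,\mathbb P_l$ and the kernel $\mathbb P_{y\mid x,l}$. Keep these three objects and make $x$ independent of $l$. Lemma 1 does not require a Gaussian input, so it applies as in (ii). Now $x,l,l'$ are independent, and (3) reads
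$$T=\mathbb E\left[\log\frac{p(y\mid x,l)}{p(y\mid x,l')}\right]=\bar S.\qquad\square$$

### B.3 PROPOSITION 1

**Proposition 1** (restated). *Under DGP-C, $S(y;l\mid x)=(q_1+2q_2)/2$ and $T=3(q_1+q_2)/4$.*

*Proof.* Use Lemma 1(i), which needs no independence, with $u=M^{-1/2}(x,1)$ and $v=y$. The first coordinate of $W_{l'}z$ is $y-t'x=(t-t')x+\varepsilon$. Given $x$, the variables $t$ and $t'$ are independent, identically distributed and symmetric about $0$. Hence
$$S(y;l\mid x)=\tfrac12\mathbb E[(t-t')^2x^2]=\mathbb E[t^2x^2]=\tfrac12(q_1+2q_2).$$
By the proof of Theorem 1(iii), $T$ is the same quantity computed with $x$ independent of $l$. Therefore
$$T=\mathbb E[t^2]\,\mathbb E[x^2]=\frac{q_1+q_2}{2}\cdot\frac32.\qquad\square$$
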